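# Switching Back: When Temporal Perturbation Hides the Timestamps of Correlated Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal perturbation publishes the exact values of a time series in a randomized order, so that the time of each value can be denied. Its privacy model, TLDP, compares series that differ by one swap. This leaves open whether timestamps stay hidden when the values are correlated and thus carry information about their own order. We settle the question for aperiodic stationary Gaussian series of any dimension with a spectral density $f$. The answer depends only on Szegő's integral $\int\log\det f$. If it is finite, every $\epsilon$-TLDP mechanism with a long window meets, asymptotically, the timestamp guarantee for independent data. If it diverges, no lossless mechanism with bounded mean square misalignment protects timestamps, whatever its privacy parameters: one attack, $SwitchBack$, recovers all but a vanishing fraction of them exactly. The attack needs no knowledge of the mechanism beyond the misalignment bound, and it tolerates small measurement errors. For band-limited signals, protection begins only when the window is exponentially long in the number of bits of precision.

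## I. Introduction

Physiological readings, meter readings and locations are often useful only when they are accurate. Temporal perturbation protects such series by changing the order of the values and leaving the values alone. Its privacy model is local differential privacy in the temporal setting (TLDP) [1]. The model requires that exchanging two values less than $k$ timestamps apart changes the probability of any outcome by a factor of at most $e^\epsilon$. Ye et al. [2] made the approach lossless. Their mechanisms $RanSwitch$ and $StaSwitch$ publish every value exactly once, so the only utility cost is misalignment in time.

The purpose of TLDP is that an adversary should not learn when a value occurred. For independent values this follows from the definition. Real series are correlated, and [2] leaves their treatment to future work.

**Example: Heart Monitor.** A monitor passes its signal through a low-pass filter and samples it faster than the Nyquist rate. Its readings are then shuffled within each minute. The release hides any single swap. However, the true sequence has no high frequencies, while a rearranged one usually does. An adversary can search for the ordering that has none.

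The example raises two questions. For which series does TLDP keep its promise? Where it does not, can a better mechanism repair it? We answer both for Gaussian series. The deciding quantity is the *redundancy*, the information that the past gives about the current value. The strength of the correlation is not what decides. An autoregression with coefficient $0.999$ is protected by a long window, and so is a series with spectral density proportional to $\exp(-|\theta|^{-1/2})$. For the density $\exp(-|\theta|^{-1})$, no window suffices.

The paper makes three contributions.

- We prove a timestamp guarantee for every $\epsilon$-TLDP mechanism and every stationary ergodic series of finite redundancy, Gaussian or not. As $k$ grows, the redundancy disappears from the bound.
- We prove a converse for aperiodic Gaussian series. If the redundancy is infinite, every lossless release with bounded mean square misalignment can be undone, even when its permutation depends on the data. For mechanisms with bounded delay, such as $StaSwitch$, the attack takes linear time.
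- For band-limited signals with measurement noise of size $\eta$, we show that the window length needed for protection is $\eta^{-\Theta(1)}$.

Section II states the problem and the main theorem. Section III proves the guarantee, and Section IV presents the attack. Section V studies band-limited signals. Section VI discusses earlier work, and Section VII concludes.

## II. Problem Definition and Preliminaries

### A. Temporal Perturbation

We consider the first $n$ values $S=(S_1,\dots,S_n)$ of a series in $\mathbb R^d$. Logarithms are natural.

**Definition 1 ($\epsilon$-TLDP [1]).** A mechanism $\mathcal A$ is $\epsilon$-TLDP with window $k$ if $\Pr[\mathcal A(S)\in O]\le e^\epsilon\Pr[\mathcal A(S')\in O]$ for every event $O$, whenever $S'$ is obtained from $S$ by exchanging two values less than $k$ timestamps apart.

**Definition 2 (Lossless Mechanism).** A mechanism is lossless if it releases $R$ with $R_{\pi(j)}=S_j$ for a random permutation $\pi$ of $[n]$, which may depend on $S$. Its mean square misalignment is $\frac1n\mathbb E\sum_j(\pi(j)-j)^2$.

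For a permutation $\sigma$, write $\Delta_j=\sigma(j)-j$ and $(x\circ\sigma)_j=x_{\sigma(j)}$. For $p\in\{1,2\}$, let
$$\mathcal P_p(K)=\Big\{\sigma:\ \sum\nolimits_j|\Delta_j|^p\le K^pn\Big\}.$$
Then $\mathcal P_2(K)\subseteq\mathcal P_1(K)$.

Both mechanisms of [2] have mean square misalignment bounded independently of $n$. Pure TLDP is also compatible with such a bound. Add independent Laplace noise [3] of scale $2k/\epsilon$ to every timestamp, and release the values in the resulting order. A swap changes the timestamps of two values by less than $k$ each, so this mechanism is $\epsilon$-TLDP. Two values at distance $h$ change order with probability at most $2e^{-\epsilon h/(4k)}$. The misalignment of a value is at most the number of values with which it changes order. By Minkowski's inequality, its root mean square is at most $24k/\epsilon$.

### B. Problem Definition

We measure deniability by the following game.

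**Definition 3 (Timestamp Game).** Let $k$ divide $n$, and split $[n]$ into consecutive windows of length $k$. The adversary receives $\mathcal A(S)$ and the unordered set of values in each window. For each value it names an interval of at most $\rho k$ timestamps, where $0<\rho<1$. Let $H$ count the values whose true timestamp lies in the named interval. The *hit rate* is $\mathbb EH/n$.

For independent, identically distributed values, $\epsilon$-TLDP bounds the hit rate by
$$\varphi_\epsilon(\rho)=\frac{e^\epsilon\rho}{1-\rho+e^\epsilon\rho}.$$
This is the promise that we want to extend to correlated values.

Let a stationary series have marginal law $\mu$, and let $P_n$ be the law of its first $n$ values. The relative entropy $D_n=D(P_n\|\mu^{\otimes n})$ is superadditive. We define the **redundancy** as
$$\mathcal I=\lim_n D_n/n=\sup_n D_n/n .$$

Throughout, $X$ is a centered stationary Gaussian series in $\mathbb R^d$ with spectral density $f$:
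$$r(h)=\mathbb E X_{j+h}X_j^{\top}=\int e^{\mathrm ih\theta}f(\theta).$$
Integrals over $\theta$ use the uniform probability measure on the circle. We assume that $r(0)$ is nonsingular, and normalize it to be the identity. Such a series is ergodic. It is **aperiodic** if the lags $h\ge1$ with $r(h)\ne0$ have greatest common divisor $1$.

By (F1) below, $\mathcal I=-\frac12\int\log\det f$. This is infinite exactly when some nonzero linear combination of the coordinates of $X_j$ is determined by the past [4]. Examples are band-limited signals, and records whose $d$ fields are driven linearly by fewer than $d$ noise sources.

**Theorem 1.** *Let $X$ be aperiodic.*

1. *Suppose $\int\log\det f>-\infty$. For fixed $\epsilon$ and $\rho$, the hit rate against any $\epsilon$-TLDP mechanism is at most $\varphi_\epsilon(\rho)+o(1)$ as $k\to\infty$, uniformly in $n$, the mechanism and the adversary.*
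2. *Suppose $\int\log\det f=-\infty$, and fix $K$. There is an attack, depending only on $f$, $K$ and $n$, that sees only the release and has the following property. Against every lossless mechanism with mean square misalignment at most $K^2$, it recovers an expected fraction $1-o(1)$ of the timestamps exactly as $n\to\infty$, uniformly in the mechanism.*

Part 2 assumes nothing about $\epsilon$ or $k$, so it also covers the $(\epsilon,\delta)$ version of TLDP in [2].

### C. Standard Tools

Functions of Hermitian matrices act on eigenvalues, and $f+t$ means $f+tI$. Put $v_\theta=(e^{\mathrm ij\theta})_{j=1}^n$. For an integrable matrix function $g$, define the block Toeplitz matrix
$$T_n(g)=\int v_\theta v_\theta^*\otimes g(\theta).$$
The covariance of $(X_1,\dots,X_n)$ is $T_n(f)$. We use four known facts.

- **(F1)** For integrable $g\succeq0$, $\frac1n\log\det T_n(g)\to\int\log\det g$ (Szegő's theorem in matrix form [4]).
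- **(F2)** For integrable $g\succeq tI$ with $t>0$, $\log T_n(g)\succeq T_n(\log g)$. This is the operator Jensen inequality [5]. Unbounded $g$ follows by truncation.
- **(F3)** For positive definite $A$ and $B$, $\|\log A-\log B\|_F\le\|\log(A^{-1/2}BA^{-1/2})\|_F$ [6, Ch. 6].
- **(F4)** $\mathbb E_P F\le D(P\|Q)+\log\mathbb E_Qe^F$ for bounded $F$. Also, $D(P\|Q)$ is the limit of its restrictions to any increasing sequence of finite partitions that generates the $\sigma$-algebra [7].

## III. Privacy Guarantee under Finite Redundancy

This section needs neither Gaussian data nor a lossless mechanism. We compare the series with a reference series in which similar values are exchangeable.

**Theorem 2.** *Let $S$ be stationary and ergodic, with an atomless marginal and $\mathcal I<\infty$. The following hold for all $\epsilon$-TLDP mechanisms and all adversaries.*

*(a) For every $k$ and every $\rho<e^{-\epsilon}$,*
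$$\frac{\mathbb EH}{n}\le\frac{2\mathcal I+1}{\log(1/\rho)-\epsilon}.$$

*(b) For fixed $\epsilon$ and $\rho$, $\mathbb EH/n\le\varphi_\epsilon(\rho)+o(1)$ as $k\to\infty$, uniformly in $n$, the mechanism and the adversary.*

*Proof.* Fix a finite partition of $\mathbb R^d$, ignoring cells of $\mu$-measure zero. The *label* $Z_j$ is the cell containing $S_j$. Define a law $Q_n$ as follows. Draw the labels from their true law, and then draw each $S_j$ independently from $\mu$ conditioned on $Z_j$. The chain rule gives
$$D(P_n\|Q_n)=D_n-D_n^Z,\tag{1}$$
where $D_n^Z$ is the analogue of $D_n$ for the labels. Under both laws the values are almost surely distinct.

The *class* of a timestamp $j$ consists of the timestamps in its window that have its label. Let $\rho_j$ be the largest fraction of this class covered by an interval of at most $\rho k$ timestamps. It depends only on the labels.

Play the game under $Q_n$, and condition on the labels and on the set of values in each window. The arrangement of the values is then uniform within each class. Condition further on the adversary's answer, which has finitely many possibilities. A swap within a class preserves the window sets. By TLDP, it therefore changes the conditional probability of an arrangement by a factor of at most $e^\epsilon$.

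For $s\ge0$, tilt this conditional law by $e^{sH}$. A swap changes $H$ by at most $2$, so the factor becomes at most $e^{\epsilon+2s}$. Swapping positions $j$ and $l$ maps the arrangements that have a given value at $j$ bijectively to those that have it at $l$. Hence the tilted probabilities of any two positions in the value's class differ by at most the same factor. A value in the class of $j$ is therefore hit with tilted probability at most $\varphi_{\epsilon+2s}(\rho_j)$.

The tilted mean of $H$ is the derivative in $s$ of the logarithm of the conditional expectation of $e^{sH}$. Integrating over $s\in[0,\lambda]$ gives
$$\mathbb E_{Q}\,e^{\lambda H-\Psi}\le1,\qquad\text{where }\Psi=\sum_j\int_0^\lambda\varphi_{\epsilon+2s}(\rho_j)\,ds .$$
The answer is generated from $S$ in the same way under both laws, so including it does not change their relative entropy. By (F4),
$$\lambda\,\mathbb E_PH\le\mathbb E_P\Psi+D(P_n\|Q_n).\tag{2}$$

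For (a), use a single cell. Then $\rho_j\le\rho$ and $D(P_n\|Q_n)\le n\mathcal I$. Take $\lambda=(\log(1/\rho)-\epsilon)/2$. Since $\varphi_x(\rho)\le e^x\rho$, we get $\Psi\le n/2$, and (2) gives the claim.

For (b), fix $\kappa>0$. Choose $m$ with $D_m/m>\mathcal I-\kappa$. By (F4), choose the partition so that $D_m^Z/m>\mathcal I-\kappa$. Superadditivity gives $D_n^Z\ge(n-m)(\mathcal I-\kappa)_+$, so (1) is at most $\kappa n+m\mathcal I$.

By the ergodic theorem, almost surely the count of each label in every subinterval of $[k]$ is within $o(k)$ of its mean. Thus $\max_{j\le k}\rho_j\le\rho+o(1)$ almost surely. All windows have the same law, so (2) yields
$$\frac{\mathbb EH}{n}\le\varphi_{\epsilon+2\lambda}(\rho)+o(1)+\frac{\kappa}{\lambda}+\frac{m\mathcal I}{\lambda k}.$$
Let $k\to\infty$, then $\kappa\to0$, and finally $\lambda\to0$. ∎

Part (b) proves the first half of Theorem 1. For independent values, (2) with one cell and $\lambda\to0$ gives the bound $\varphi_\epsilon(\rho)$ for every $k$.

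## IV. SwitchBack: An Attack under Infinite Redundancy

In this section $X$ is aperiodic and $\int\log\det f=-\infty$. The mechanism's input is $S=X+N$. The measurement error $N$ and the permutation $\pi$ may depend on $X$ in any way.

### A. Protocol of SwitchBack

For a parameter $t\in(0,1]$, put
$$A=T_n(f+t),\qquad |y|_A=(y^\top A^{-1}y)^{1/2}.$$
The attack adds a little noise of its own, which makes the likelihood stable. It then maximizes the likelihood over orderings.

> **Algorithm 1: $SwitchBack$**
>
> **Input:** release $R$, density $f$, parameters $p,K,t$.
>
> 1. Draw independent standard Gaussian vectors $\Gamma_1,\dots,\Gamma_n$, and set $R'=R+\sqrt t\,\Gamma$.
> 2. Find $\hat\pi\in\mathcal P_p(K)$ that minimizes $|R'\circ\hat\pi|_A$.
> 3. Assign timestamp $j$ to the value $R_{\hat\pi(j)}$.

Let $\sigma=\pi^{-1}\hat\pi$. The value that the attack places at $j$ has true timestamp $\sigma(j)$. We call $j$ an **error** if $\Delta_j\ne0$, and a **break** if $\Delta_{j+1}\ne\Delta_j$. If $j$ is not a break, the values placed at $j$ and $j+1$ were consecutive in the original series.

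Let $\delta_j$ be the $j$th unit vector, and let $U_\tau\delta_j=\delta_{\tau(j)}$ for a permutation $\tau$. An $n\times n$ matrix $V$ acts on series as $V\otimes I_d$, which we also denote by $V$. Define
$$b(\tau)=\tfrac12\log\det\frac{A+U_\tau^\top AU_\tau}{2}-\tfrac12\log\det A .$$
This is the Bhattacharyya distance between the law $\mathcal N(0,A)$ and its permuted copy.

**Lemma 1.** *Let $0<\nu\le1$, and let $\mathcal E$ be the event that $\pi\in\mathcal P_p(K)$ and $\|N\|\le\nu\sqrt{tn}$. On $\mathcal E$ we have $\sigma\in\mathcal P_p(2K)$. For every set $\mathcal B$ of permutations,*
$$\Pr[\mathcal E,\ \sigma\in\mathcal B]\le e^{-n/2}+e^{3\nu dn}\sum_{\tau\in\mathcal B}e^{-b(\tau)}.$$

*Proof.* The first claim follows from Minkowski's inequality, since $\mathcal P_p(K)$ is closed under inverses.

Put $Y_j=X_j+\sqrt t\,\Gamma_{\pi(j)}$. Since $\Gamma$ is independent of $(X,\pi)$, the vector $Y$ has law $\mathcal N(0,A)$. Let $q$ be its density. We have $R'\circ\pi=Y+N$ and $R'\circ\hat\pi=(Y+N)\circ\sigma$. On $\mathcal E$, the optimality of $\hat\pi$ and $A\succeq tI$ give
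$$|Y\circ\sigma|_A\le|Y|_A+2\nu\sqrt n .$$
The chi-square tail bound gives $|Y|_A^2\le4nd$, except with probability $e^{-n/2}$. When both inequalities hold, $|Y\circ\sigma|_A^2-|Y|_A^2\le12\nu dn$, and so $\sqrt{q(Y\circ\sigma)/q(Y)}\ge e^{-3\nu dn}$.

For each fixed $\tau$, a Gaussian integral gives $\mathbb E\sqrt{q(Y\circ\tau)/q(Y)}=e^{-b(\tau)}$. Markov's inequality and a union bound finish the proof. ∎

The sum has exponentially many terms, and a wrong permutation may have $b(\tau)/n$ close to zero. We control it in two steps. Section IV-B shows that very few permutations have $b(\tau)\le Cn$, for any constant $C$. Section IV-C shows that those with $b(\tau)=o(n)$ have few breaks.

### B. Counting Confusable Permutations

We begin with a statement about sequences over a finite alphabet. Its underlying idea, that accurate prediction determines such a sequence, goes back to Szegő and Helson (see [8]).

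**Lemma 2.** *Let $\Omega\subset\mathbb C$ be finite, and let $a,\gamma>0$. There is $\xi>0$ such that, for all large $n$ and every scalar function $0\le h\le1$ with $\int h\ge a$, at most $e^{\gamma n}$ vectors $w\in\Omega^n$ satisfy $w^*T_n(h)w\le\xi n$.*

*Proof.* We may assume $|\Omega|\ge2$. Let $m$ be the largest modulus in $\Omega$, and $s$ the least distance between two of its points. Each vector being counted satisfies $w^*T_n(1+h/\xi)w\le(m^2+1)n$. Completing squares, starting with $w_n$, gives
$$w^*T_n(1+h/\xi)w=\sum_j\Lambda_j\,|w_j-\hat w_j|^2,$$
where $\hat w_j$ is a fixed linear function of $w_1,\dots,w_{j-1}$.

The coefficient $\Lambda_j$ is the minimum of the form over complex vectors with $w_1=\dots=w_{j-1}=0$ and $w_j=1$. It thus equals $\int|P(e^{-\mathrm i\theta})|^2(1+h/\xi)$ for a polynomial $P$ with $P(0)=1$. Since $\int\log|P|\ge0$, Jensen's inequality and concavity of the logarithm give
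$$\Lambda_j\ge\exp\int\log(1+h/\xi)\ge(1+1/\xi)^a .$$

Call $j$ exceptional if $w_j$ is not the point of $\Omega$ nearest to $\hat w_j$, with ties broken by a fixed rule. In that case $|w_j-\hat w_j|\ge s/2$. So at most $\beta n$ positions are exceptional, where $\beta=4(m^2+1)s^{-2}(1+1/\xi)^{-a}$. These positions and their entries determine $w$. The count is therefore at most $\sum_{l\le\beta n}\binom nl|\Omega|^l$, which is at most $e^{\gamma n}$ when $\xi$ is small. ∎

Next we locate a frequency at which Szegő's integral diverges. Put $\ell_t=\log_+\big((f+t)^{-1}\big)$. Since $\log_+\det f$ is integrable, monotone convergence gives $\int\operatorname{tr}\ell_t\to\infty$ as $t\downarrow0$. By compactness there is $\theta_0$ such that
$$\int_J\operatorname{tr}\ell_t\to\infty\quad\text{for every arc $J$ centered at }\theta_0.\tag{3}$$
Fix $\theta_0$, and put $\zeta=e^{\mathrm i\theta_0}$. By (F1) and (F2), for fixed $t$,
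$$\log A=T_n(\log(f+t))+E_n,\qquad E_n\succeq0,\quad\operatorname{tr}E_n=o(n).\tag{4}$$

For an $n\times n$ matrix $V$, define its **cost** and its **symbol** by
$$\Phi(V)=\log\det(A+VAV^*)-\log\det A,\qquad s_j(V,\theta)=\sum_l\overline{V_{lj}}\,e^{\mathrm i(l-j)\theta}.$$
Then $(V^*v_\theta)_j=e^{\mathrm ij\theta}s_j(V,\theta)$. For a permutation $\sigma$,
$$\Phi(U_\sigma)=2b(\sigma)+nd\log2,\qquad s_j(U_\sigma,\theta_0)=\zeta^{\Delta_j}.\tag{5}$$
Call $V$ *$L$-banded* if all its entries have modulus at most $1$ and $V_{lj}=0$ for $|l-j|>L$.

**Lemma 3.** *Fix $L$, $C$, $\gamma>0$ and a finite set $\Omega\subset\mathbb C$. For every sufficiently small $t$, the following holds for all large $n$. At most $e^{\gamma n}$ vectors in $\Omega^n$ have the form $(s_j(V,\theta_0))_j$ with $V$ $L$-banded and $\Phi(V)\le Cn$.*

*Proof.* Let $f_1=\min(f,1)$. It has the same kernel as $f$ at every frequency, so $\int f_1\succeq aI$ for some $a>0$. Take $\xi$ from Lemma 2 for $\Omega$, $a$ and $\gamma/2$.

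Let $V$ be as in the statement, with symbol vector $w\in\Omega^n$. Put $B=2L+1$, so that $\|V\|\le B$, and let
$$M=B^{-2}\,VT_n(f_1)V^*.$$
Then $0\preceq M\preceq I$ and $M\preceq VAV^*$. We first claim that
$$\log\det(A+M)-\log\det A\ge-\operatorname{tr}(M\log A).\tag{6}$$
The left side is concave in $M$, and $M$ is a convex combination of orthogonal projections. It suffices to treat $M=FF^*$, where $F$ has orthonormal columns. The left side is then $\log\det(I+F^*A^{-1}F)\ge\log\det(F^*A^{-1}F)$. Choose the columns to diagonalize $F^*A^{-1}F$. Jensen's inequality for each column gives (6).

Since $t\le1$, we have $-\log(f+t)\succeq\ell_t-f$. Together with (4) and (6), this gives, for large $n$,
$$\operatorname{tr}\big(MT_n(\ell_t)\big)\le\Phi(V)+nd+o(n)\le(C+d+1)n .$$
By the definition of $T_n$, for any closed arc $J$ the left side is at least
$$\min_{\theta\in J,\ u\in\mathbb C^d,\ \|u\|=1}\|M^{1/2}(v_\theta\otimes u)\|^2\cdot\int_J\operatorname{tr}\ell_t .$$
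Choose $J$ centered at $\theta_0$ so that $BL|\theta-\theta_0|\le\sqrt\xi/2$ on $J$. By (3), for all small $t$ the minimum is at most $\xi n/(16B^2)$.

Round $\theta$ to a fixed $n^{-2}$-net of $J$, and $u$ to a fixed $n^{-1}$-net of the unit sphere. This moves $v_\theta\otimes u$ by $O(n^{-1/2})$. So one of $n^{O(d)}$ fixed pairs $(\theta,u)$ satisfies $\|M^{1/2}(v_\theta\otimes u)\|^2\le\xi n/(4B^2)$. Equivalently,
$$y^*T_n(h_u)y\le\xi n/4,\qquad\text{where }y=V^*v_\theta,\quad h_u=u^*f_1u .$$
Here $0\le h_u\le1$ and $\int h_u\ge a$.

By the choice of $J$, $|y_j-e^{\mathrm ij\theta}w_j|\le\sqrt\xi/2$ for every $j$. Since $T_n(h_u)\preceq I$, the triangle inequality gives
$$w^*T_n\big(h_u(\cdot+\theta)\big)w\le\xi n .$$
Lemma 2 allows at most $e^{\gamma n/2}$ vectors $w$ for each pair $(\theta,u)$. Summing over the pairs proves the lemma. ∎

By (5), Lemma 3 gives information about $\zeta^{\Delta_j}$. This need not determine $\Delta_j$, and when $\theta_0=0$ it says nothing at all. The obstacle is real, since a permutation preserves the sum of the values and barely changes the lowest frequencies. We overcome it by subtracting two permutations and dividing out the common zero of the resulting symbol. The next lemma bounds the cost of these two operations.

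Let $G$ be the $n\times n$ matrix with $1$ on the diagonal, $-\zeta$ directly below it, and zeros elsewhere.

**Lemma 4.** *For all $n\times n$ matrices $V,V',W$,*
$$\Phi(V-V')\le\Phi(V)+\Phi(V')+nd,$$
$$\Phi(W)\le\Phi(GW)+3nd+d\log(1+1/t).$$

*Proof.* Write $\Phi(V)=\log\det(I+\tilde V\tilde V^*)$ with $\tilde V=A^{-1/2}VA^{1/2}$. The first bound follows from
$$(\tilde V-\tilde V')(\tilde V-\tilde V')^*\preceq2\tilde V\tilde V^*+2\tilde V'\tilde V'^*$$
and from $\det(I+M+M')\le\det(I+M)\det(I+M')$ for $M,M'\succeq0$.

For the second bound, let $Y$ be a stationary series with density $f+t$. The vector $(Y_j-\zeta Y_{j-1})_{j=1}^n$ has covariance $T_n(|1-\zeta e^{-\mathrm i\theta}|^2(f+t))\preceq4A$. It differs from $G(Y_1,\dots,Y_n)$ only by $\zeta Y_0$ in the first position. Hence $GAG^*\preceq8(A+\Pi)$, where $\Pi$ is the rank-$d$ projection onto that position. Put $V=GW$. Using $\det G=1$ and $A\succeq tI$,
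$$\det(A+WAW^*)=\det(GAG^*+VAV^*)\le8^{nd}(1+1/t)^d\det(A+VAV^*).\qquad∎$$

**Lemma 5.** *Fix $K,C,\gamma>0$. For every sufficiently small $t$ and all large $n$, at most $e^{3\gamma n}$ permutations $\sigma\in\mathcal P_1(K)$ have $b(\sigma)\le Cn$.*

*Proof.* We classify these permutations in three rounds.

*Long moves.* Group them by the vector $(\Delta_j\mathbf 1\{|\Delta_j|>L\})_j$. Its $\ell_1$ norm is at most $Kn$. For any $x>0$, the number of groups is therefore at most
$$e^{xKn}\Big(1+2\sum_{m>L}e^{-xm}\Big)^n.$$
Take $x=\gamma/(2K)$, and then take $L$ large enough that this is at most $e^{\gamma n}$.

*Phases.* Fix a member $\sigma'$ of a group. For any member $\sigma$, the long moves cancel, so $U_\sigma-U_{\sigma'}$ is $L$-banded. By (5) and Lemma 4, its cost is at most $(4C+3d)n$. Its symbol $\zeta^{\Delta_j}-\zeta^{\Delta'_j}$ takes values in a finite set depending only on $L$ and $\zeta$. By Lemma 3, the vector $(\zeta^{\Delta_j})_j$ splits the group into at most $e^{\gamma n}$ subgroups.

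*Displacements.* Now fix a member $\sigma'$ of a subgroup, and let $\sigma$ be any member. Column $j$ of $U_\sigma-U_{\sigma'}$ is $\delta_l-\delta_m$, where $l=\sigma(j)$, $m=\sigma'(j)$ and $\zeta^l=\zeta^m$. Define column $j$ of a matrix $W$ to be
$$\sum_{x=l}^{m-1}\zeta^{x-l}\delta_x\quad\text{if }l\le m,\qquad\qquad-\sum_{x=m}^{l-1}\zeta^{x-m}\delta_x\quad\text{if }l>m .$$
The sums telescope under $G$, so $GW=U_\sigma-U_{\sigma'}$. The matrix $W$ is $L$-banded, and Lemma 4 gives $\Phi(W)\le(4C+7d)n$ for large $n$. Its symbol is
$$s_j(W,\theta_0)=(\Delta'_j-\Delta_j)\,\zeta^{\Delta'_j}.$$
This symbol again takes values in a fixed finite set, and it determines $\sigma$. By Lemma 3, the subgroup has at most $e^{\gamma n}$ members. ∎

### C. Permutations That Nearly Preserve the Law

The next lemma is an approximate form of the fact that automorphisms of a connected, locally finite Cayley graph of $\mathbb Z$ are affine [9]. Its constant does not depend on $t$, which lets us choose $t$ afterwards.

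**Lemma 6.** *For all $K,\alpha>0$ there is $\beta>0$ such that the following holds for all large $n$ and all $t\in(0,1]$. Every $\sigma\in\mathcal P_1(K)$ with $b(\sigma)\le\beta n$ has at most $\alpha n$ breaks.*

*Proof.* It suffices to consider a sequence of instances with $n\to\infty$, arbitrary $t\in(0,1]$ and $b(\sigma)=o(n)$, and to show that there are $o(n)$ breaks. "Almost all" will mean all but $o(n)$.

*The covariance is nearly preserved.* Put $B=U_\sigma^\top AU_\sigma$, $\bar A=(A+B)/2$ and $\Theta=\frac12\bar A^{-1/2}(A-B)\bar A^{-1/2}$. Then $A=\bar A^{1/2}(I+\Theta)\bar A^{1/2}$ and $B=\bar A^{1/2}(I-\Theta)\bar A^{1/2}$. It follows that $\|\Theta\|\le1$ and
$$b(\sigma)=-\tfrac14\log\det(I-\Theta^2)\ge\tfrac14\operatorname{tr}\Theta^2 .$$
By Cauchy–Schwarz, $\operatorname{tr}|\Theta|=o(n)$. For any $\kappa>0$, write $f=\min(f,\kappa)+(f-\kappa)_+$. The trace norm then satisfies
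$$\|A-B\|_1\le2\operatorname{tr}(\bar A|\Theta|)\le2(\kappa+1)\operatorname{tr}|\Theta|+2n\int\operatorname{tr}(f-\kappa)_+ .$$
Since $\kappa$ is arbitrary, $\|A-B\|_1=o(n)$. By duality, the operator norms of the blocks on any one diagonal sum to at most the trace norm. So for each fixed $h\ge1$,
$$\sum_j\big\|r(\sigma(j+h)-\sigma(j))-r(h)\big\|=o(n).\tag{7}$$

*Lags are nearly preserved.* By aperiodicity, choose $x>0$ so that $\mathcal H=\{h\ge1:\|r(h)\|>x\}$ has greatest common divisor $1$. This set is finite by the Riemann–Lebesgue lemma. By (7), for each $h\in\mathcal H$ we have $|\sigma(j+h)-\sigma(j)|\in\mathcal H$ for almost all $j$.

We show by downward induction on $h\in\mathcal H$ that $\Delta_{j+h}=\Delta_j$ for almost all $j$. Suppose this holds for every larger $h'\in\mathcal H$. Then almost all pairs of timestamps at distance $h'$ are images of pairs at distance $h'$. Since $\sigma$ permutes pairs, only $o(n)$ pairs at distance $h$ can be sent to distance $h'$. Hence $\sigma(j+h)-\sigma(j)\le h$, that is, $\Delta_{j+h}\le\Delta_j$, for almost all $j$.

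The telescoping sum
$$\sum_j(\arctan\Delta_j-\arctan\Delta_{j+h})$$
is $O(1)$. Its negative terms total $o(n)$, so its positive terms do too. For fixed $L$, a positive term with $|\Delta_j|\le L$ is at least a positive constant depending on $L$. At most $Kn/L$ indices have $|\Delta_j|>L$. Letting $L\to\infty$ after $n\to\infty$ shows that only $o(n)$ terms are positive. This completes the induction.

Finally, $1$ is a fixed signed sum of elements of $\mathcal H$. Thus $\Delta_{j+1}=\Delta_j$ for almost all $j$. ∎

A permutation with few breaks could still translate long stretches of the series. The next lemma shows that this requires long moves in the opposite direction.

**Lemma 7.** *Let $L\ge1$ be an integer. A permutation with $m$ breaks has at most $2L(m+1)+2\sum_{j:|\Delta_j|>L}|\Delta_j|$ errors.*

*Proof.* Call a move $l\mapsto\sigma(l)$ long if $|\Delta_l|>L$. Discard $j$ in each of these cases:

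- $j\le L$ or $j>n-L$;
- $\Delta$ is not constant on $[j-L,j+L]$;
- the move of $j$ is long;
- a long move crosses the gap between $j$ and $j+1$.

The number discarded is at most the stated bound. For any other $j$, every move across the gap has displacement $\Delta_j$. If $\Delta_j\ne0$, then $j$ or $j+1$ crosses the gap, and all crossings have the same direction. This is impossible, because a permutation crosses each gap equally often in both directions. ∎

### D. Recovery Analysis

**Theorem 3.** *Let $X$ be aperiodic with $\int\log\det f=-\infty$. For all $K,\alpha>0$ and $p\in\{1,2\}$, there are $t,\eta,c>0$ such that the following holds for all large $n$, uniformly in the joint law of $X$, $N$ and $\pi$. Outside an event of probability $e^{-cn}$, whenever $\pi\in\mathcal P_p(K)$ and $\|N\|\le\eta\sqrt n$, the output of $SwitchBack$ has*

*(a) at most $\alpha n$ breaks, if $p=1$;*

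*(b) at most $\alpha n$ errors, if $p=2$.*

*Proof.* We first bound the breaks, for either value of $p$. Since $\sum_{m\in\mathbb Z}e^{-|m|}<e$, we have $|\mathcal P_1(2K)|\le e^{(2K+1)n}$. Choose the parameters in this order:

- $C=2K+2$;
- $\beta\le1$ from Lemma 6, for $2K$ and $\alpha$;
- $t$ from Lemma 5, for $2K$, $C$ and $\gamma=\beta/6$;
- $\nu=\beta/(12d)$ and $\eta=\nu\sqrt t$.

Let $\mathcal B$ consist of the permutations in $\mathcal P_1(2K)$ with more than $\alpha n$ breaks. By Lemma 6, all of them have $b>\beta n$. By Lemma 5, at most $e^{\beta n/2}$ of them have $b\le Cn$. Therefore
$$\sum_{\tau\in\mathcal B}e^{-b(\tau)}\le e^{-\beta n/2}+e^{-n}.$$
Lemma 1 bounds the failure probability by $e^{-n/2}+2e^{-\beta n/4}$. This proves (a).

For (b), take $L=\lceil16K^2/\alpha\rceil$ and apply the same argument with $\alpha/(8L)$ in place of $\alpha$. Since $\sigma\in\mathcal P_2(2K)$, its long moves have total length at most $4K^2n/L$. By Lemma 7 there are at most $2L+\alpha n/4+\alpha n/2$ errors. ∎

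Part (a) uses the average misalignment, which is the cost in [2]. Under that cost, almost all consecutive values are put back next to each other.

*Proof of Theorem 1, part 2.* By Markov's inequality, $\pi\in\mathcal P_2(K/\sqrt\alpha)$ with probability at least $1-\alpha$. Theorem 3(b) with $N=0$ bounds the expected fraction of errors by $2\alpha+e^{-cn}$. Let $\alpha$ tend to zero sufficiently slowly with $n$. ∎

Algorithm 1 searches an exponentially large set. When the delay is bounded, its tolerance to measurement errors lets us run it on separate blocks.

**Corollary 1.** *Under the assumptions of Theorem 3, suppose that $N=0$ and that $|\pi(j)-j|<k$ always. For every $\alpha>0$, an attack using $O(n)$ arithmetic operations recovers an expected fraction at least $1-\alpha$ of the timestamps for large $n$. The implied constant depends on $f$, $k$ and $\alpha$.*

*Proof.* Split the release into blocks with lengths between $m$ and $2m$, where $m\ge2k$. At each end of a block, as many values enter as leave. Pair them, and regard each entering value as a corrupted copy of its partner. The block is then a permutation in $\mathcal P_2(k)$ of the corresponding block of $X$, with an error $N$ in at most $2k$ positions. These errors involve only values within $k$ timestamps of the two ends, so $\mathbb E\|N\|^2\le8kd$.

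Apply Theorem 3(b) with $K=k$ and $\alpha/2$ to each block. The expected fraction of wrong timestamps is at most
$$\frac\alpha2+\frac{2k}{m}+\frac{8kd}{\eta^2m}+e^{-cm}.$$
This is at most $\alpha$ for a sufficiently large constant $m$. ∎

Neither hypothesis on the series can simply be dropped. If the nonzero lags have a common divisor $q>1$, the series interleaves $q$ independent copies of one process. Exchanging these copies preserves its law. A non-Gaussian series of independent pairs $(z,-z)$ with $z$ standard normal, started at a random phase, also has infinite redundancy. Its pairs can be permuted without changing its law.

## V. Case Study: Band-Limited Signals

Measurement noise makes the redundancy finite, so Theorem 2 eventually applies to any noisy sensor. We now determine how long the window must be in the heart monitor example.

**Theorem 4.** *Let $d=1$. Suppose $f$ vanishes outside $[-\omega,\omega]$, where $0<\omega<\pi$, and is bounded above and away from zero on that band. There is $C=C(f)$ such that, for all $K\ge1$ and $0<\alpha\le1/2$, the conclusion of Theorem 3(b) holds with $\eta=(\alpha/K)^C$.*

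*Proof.* Put $\ell=\log(1/t)$, and assume that $\ell$ exceeds a large constant depending on $f$. Call $j$ a *cut* of $\sigma$ if $|\sigma(j+1)-\sigma(j)|\ne1$. Let $m$ be the number of cuts. The cuts divide $[n]$ into $m+1$ runs, on each of which $\sigma$ has constant slope $1$ or $-1$.

*Each cut is costly.* Let $B=U_\sigma^\top AU_\sigma$, and let $e^{x_j}$ be the eigenvalues of $A^{-1}B$. Since $tI\preceq A,B\preceq t^{-1}I$, we have $|x_j|\le2\ell$. Also $\sum_jx_j=0$. By (F3), for an absolute constant $c_1>0$,
$$b(\sigma)=\frac12\sum_j\log\cosh\frac{x_j}2\ge\frac{c_1}{\ell}\sum_jx_j^2\ge\frac{c_1}\ell\,\|\log A-\log B\|_F^2 .$$
For fixed $t$, the matrix $E_n$ in (4) has bounded norm, so $\|E_n\|_F^2=o(n)$. At distance $h\ge1$ from the diagonal, the entries of $T_n(\log(f+t))$ equal
$$\ell\,\frac{\sin h\omega}{\pi h}+O(1).$$
Moreover $\sup_{h\ge2}|\sin h\omega|/h<\sin\omega$. So conjugation by $U_\sigma$ changes the $(j+1,j)$ entry by at least a constant multiple of $\ell$ at every cut $j$. Thus, for some $c_2=c_2(f)>0$ and uniformly in $\sigma$,
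$$b(\sigma)\ge c_2\ell m-o(n).\tag{8}$$

*There are few cuts.* Put $L=\lceil32K^2/\alpha\rceil$ and $\alpha'=\alpha/(8L(L+2))$. A permutation in $\mathcal P_2(2K)$ is determined by its cuts, its slopes and the displacement at the start of each run. These displacements have $\ell_1$ norm at most $2Kn$. For $m\ge\alpha'n$, the number of such permutations is at most
$$\binom nm\,4^{m+1}\binom{\lfloor2Kn\rfloor+m+1}{m+1}\le\Lambda^{m+1},\qquad\Lambda=100K/\alpha'^2 .$$
Choose $\ell=O(\log(K/\alpha))$ with $c_2\ell\ge\log\Lambda+2$, and put $\nu=\alpha'/3$. By (8) and Lemma 1, the probability that $\mathcal E$ holds and $m\ge\alpha'n$ is at most $e^{-n/2}+e^{-\alpha'n+o(n)}$. The permitted error size $\nu\sqrt t$ is at least $(\alpha/K)^C$ for a suitable $C$.

*Few cuts give few errors.* On a run of slope $-1$, $\Delta$ falls by $2$ at each step, so at most $L+1$ of its indices have $|\Delta_j|\le L$. Hence the number of breaks is at most $m+(m+1)(L+1)+4K^2n/L^2$. By Lemma 7, the number of errors is at most
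$$2L(L+2)(m+1)+16K^2n/L .$$
This is at most $\alpha n$ when $m<\alpha'n$ and $n$ is large. ∎

Now let $S$ be this signal plus independent white Gaussian noise of variance $\eta^2$. Fix $\epsilon$ and a small $\alpha$, and consider long series.

- **Short windows fail.** Take any family of lossless mechanisms whose mean square misalignment is polynomial in $k$. By Theorem 4 and Markov's inequality, there is $c>0$ such that, for small $\eta$ and $k\le\eta^{-c}$, an expected fraction at least $1-\alpha$ of the timestamps can be recovered.
- **Long windows succeed.** The redundancy satisfies $2\mathcal I\le\log(1+\eta^{-2})$. Apply Theorem 2(a) with $\rho=1/k$. Every $\epsilon$-TLDP mechanism holds the fraction of exactly recovered timestamps to $\alpha$ once
$$\log k\ge\epsilon+\frac{1+\log(1+\eta^{-2})}{\alpha}.$$

Both statements apply to the Laplace mechanism of Section II-A. The critical window therefore satisfies $\log k=\Theta(\log(1/\eta))$. It grows exponentially with the number of accurate bits in a reading.

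## VI. Related Work

**Temporal Perturbation.** TLDP was introduced in [1], and lossless switching in [2]. Their analyses concern the swap inequality and the utility of the release, and they do not model correlation between values. Our attack is consistent with that inequality, since it uses the law of the data as well as the release. Meehan et al. [10] also study privacy of order, with a Mallows shuffle of locally randomized values. They note that a de Finetti attack can use correlations to recover a permutation.

**Privacy under Correlation.** Kifer and Machanavajjhala [11] showed that correlation can defeat the intended meaning of differential privacy. Ghosh and Kleinberg [12] and Cao et al. [13] bound the resulting leakage when neighbors differ in a value. Theorem 1 concerns timestamps, and gives a necessary and sufficient condition with a converse for a whole class of mechanisms. Counting correct guesses, as in Definition 3, is familiar from privacy auditing [14]. The tilting step in Theorem 2 is related to stability proofs of concentration [15].

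**Recovery from Shuffled Data.** Unlabeled sensing recovers a signal from permuted linear measurements. Its main guarantees concern random or generic measurement matrices [16]–[18], and local permutations are studied in [19]. Covariance alignment [20] uses the same quadratic objective as Algorithm 1. It works with many independent samples and measures error in the covariance matrix. Araya and Tyagi [21] match a shuffled autoregressive series to a correlated reference series. Our attack has one sample path, no reference, and a permutation that may depend on the data. The signal need not lie in any proper subspace, as the density $\exp(-1/|\theta|)$ shows. We know of no earlier work that identifies Szegő's condition as the threshold for undoing a local shuffle.

## VII. Conclusion

For aperiodic stationary Gaussian series with a spectral density, Szegő's integral decides whether lossless temporal perturbation can hide timestamps. When it is finite, pure TLDP with a long window keeps its promise. When it diverges, the release can be put back in order, and no lossless mechanism with bounded mean square misalignment prevents this.

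The results are asymptotic. The attack assumes that the spectrum is known, and we make no claim that its constants are practical. It remains open to find the exact exponent of the critical window in Section V, and to characterize the non-Gaussian series whose order can be recovered.
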